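# The Regret of Optimistic Least-Squares Value Iteration under Optimal Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bounds for optimistic least-squares value iteration (LSVI) contain the covering number of a class of value functions. Vakili and Olkhovskaya (2023) asked whether the suboptimality of these bounds belongs to the policy or to its analysis. We answer this for kernels of finite rank $d$, where the standard bound scales as $d^{3/2}\sqrt T$ and the minimax rate as $d\sqrt T$. With the best bonus and ridge parameters, the worst-case regret of the policy is $d^{3/2-\Theta(1/H)}\sqrt T$, up to factors polynomial in the horizon $H$ and in $\log T$. Thus the standard bound is polynomially loose at every fixed horizon, and becomes tight once $H$ reaches $\log d$. We also show that domain partitioning does not remove the difficulty: with its proposed tuning, $\pi$-KRVI has linear worst-case regret for every Matérn kernel of smoothness $\nu>1$.

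## 1 Introduction

Optimistic LSVI is the basic policy of reinforcement learning (RL) with function approximation. It fits Bellman targets by ridge regression, adds a multiple of the uncertainty estimate, and acts greedily. It is called LSVI-UCB for linear models (Jin et al., 2020) and KOVI for kernel models (Yang et al., 2020).

The targets are computed from the same data that are used to fit them. The standard analysis handles this dependence by a union bound over all possible value functions. With $d$ features, a value function depends on a $d\times d$ Gram matrix, so the log covering number is of order $d^2$. This gives confidence radius $\tilde O(Hd)$ and regret $\tilde O(H^2d^{3/2}\sqrt T)$ over $T$ episodes. More elaborate policies attain the minimax rate $\tilde\Theta(d\sqrt{H^3T})$ for large $T$ (He et al., 2023; Agarwal et al., 2023).

Vakili and Olkhovskaya (2023) proposed to reduce the covering term by partitioning the domain. Two questions remain from that work. The first is their closing question, on whether standard optimistic LSVI is really suboptimal. The second concerns their policy, $\pi$-KRVI. Its analysis covers the value functions on one cell, although the next state can lie in any cell. Maran et al. (2024, Appendix F) identified this gap; see also Pavlovic et al. (2026) and Hu and Simchi-Levi (2026a). To our knowledge, it has not been decided whether the guarantee itself holds.

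**Special case of bandits.** When $H=1$ there is no value function to cover, and radius $\tilde O(\sqrt d)$ suffices (Abbasi-Yadkori et al., 2011). Adaptive sampling can make this inflation necessary (Lattimore, 2023; Hu and Simchi-Levi, 2026b). Those lower bounds do not address the further factor $\sqrt d$ that appears in RL.

**Main contribution.** We prove three results.

1. With a larger ridge parameter, LSVI-UCB has regret $\mathrm{poly}(H,\log dT)\,d^{3/2-1/(40H)}\sqrt T$, for any number of actions (Theorem 2).
2. For $H\ge120$ and large $d$ and $T$, every tuning has worst-case regret $\tilde\Omega(H^2d^{3/2-50/H}\sqrt T)$ (Theorem 3).
3. For Matérn kernels with $\nu>1$, $\pi$-KRVI can have regret $\Omega(T)$ with two steps and two actions (Theorem 4).

The upper bound rests on a stability property of greedy exploration. Two greedy learners that see the same states keep their Gram matrices close, so the realized Gram matrix can be described with polynomially fewer than $d^2$ bits. The lower bound shows that each step of value iteration can amplify a small error by roughly $d$ divided by the confidence radius. The same amplification limits the upper bound, and it is the source of $1/H$ in both exponents.

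**Other related work.** Whitehouse et al. (2023) improved kernel bandit bounds by enlarging the ridge, which reduces the information gain. We enlarge it to limit the influence of one observation. Our upper bound uses sample compression (Littlestone and Warmuth, 1986), online row sampling (Cohen et al., 2016), and Lewis weights (Lewis, 1978; Cohen and Peng, 2015). The connection between greedy variance maximization and optimal design goes back to Wynn (1970). Zhang et al. (2024) decouple values from noise by a counting argument in the tabular case.

The cost of excessive optimism is studied by Wang and Zhang (2026) and Zhang et al. (2026). Hamidi and Bayati (2020) trap Thompson sampling by first biasing its estimate. Fitting a function to observed sampling noise is a familiar device in adaptive data analysis (Dwork et al., 2015). Our lower bounds use all three ideas.

## 2 Preliminaries and Problem Formulation

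### 2.1 Episodic Markov Decision Processes

An episodic Markov decision process (MDP) has a state space $\mathcal S$, a finite action set $\mathcal A$, and a horizon $H\ge2$. At step $h$, a pair $z=(s,a)$ has deterministic reward $r_h(z)\in[0,1]$ and transition law $P_h(\cdot|z)$. We write $P_hV(z)=\int V\,dP_h(\cdot|z)$.

In episode $t$, the environment selects $s_1^t$, possibly as a function of earlier episodes. The agent follows a policy $\pi^t$ and visits $z_1^t,\dots,z_H^t$. With the usual value functions,
$$\mathcal R(T)=\sum_{t=1}^T\big(V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big).$$

### 2.2 Kernel Ridge Regression

Given a kernel $k$, inputs $Z$, responses $Y$, and $\lambda>0$, the predictor and uncertainty estimate are
$$\widehat Q(z)=k_Z(z)^\top(\mathbf K_Z+\lambda^2I)^{-1}Y,\qquad b(z)^2=k(z,z)-k_Z(z)^\top(\mathbf K_Z+\lambda^2I)^{-1}k_Z(z).$$
If $k(z,z')=\langle\phi(z),\phi(z')\rangle$, then $b(z)=\lambda\|\phi(z)\|_{\Lambda^{-1}}$, where $\Lambda=\lambda^2I+\sum_{z'\in Z}\phi(z')\phi(z')^\top$.

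### 2.3 Technical Assumption

Theorems 1–3 concern the linear MDPs of Jin et al. (2020).

**Assumption 1.** The features satisfy $\phi(z)\in\mathbb R^d$ and $\|\phi(z)\|\le1$. For each $h$, we have $r_h=\langle\phi,\theta_h\rangle$ and $P_h(\cdot|z)=\langle\phi(z),\mu_h\rangle$, where $\mu_h$ is a vector of signed measures. Both $\theta_h$ and the vector of total variations of $\mu_h$ have Euclidean norm at most $\sqrt d$.

## 3 Optimistic Least-Squares Value Iteration Policies

### 3.1 Standard Optimistic LSVI

Fix $\beta,\lambda>0$ and set $V_{H+1}^t=0$. For $h=H,\dots,1$, regress $r_h(z_h^\tau)+V_{h+1}^t(s_{h+1}^\tau)$ on $z_h^\tau$ over $\tau<t$. Define the *index* and the value by
$$U_h^t=\widehat Q_h^t+\beta b_h^t,\qquad V_h^t(s)=\min\{\max_aU_h^t(s,a),\,H-h+1\}.$$
The policy plays a maximizer of $U_h^t(s,\cdot)$. This is the usual greedy policy, with ties caused by truncation resolved in favor of the larger index.

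Under Assumption 1, write $\phi_h^t=\phi(z_h^t)$. Let $\Lambda_h^t$ be the Gram matrix and $M_h^t$ its inverse. The bonus equals $B\|\phi(z)\|_{M_h^t}$, where $B=\beta\lambda$ is the *confidence radius*.

### 3.2 $\pi$-KRVI

For state-action pairs in $[0,1]^d$, $\pi$-KRVI keeps a partition into dyadic cubes at each step. It computes $\widehat Q_h^t(z)$ and $b_h^t(z)$ from the observations in the cell of $z$ only. For Matérn smoothness $\nu$, a cell of side $\rho$ with $N$ observations is split into $2^d$ cells when $N+1>\rho^{-2\nu}$. The proposed tuning has constant $\lambda$ and $\beta=\Theta(H\sqrt{\log(TH/\delta)})$.

## 4 Main Results and Regret Analysis

For $\delta\in(0,1/2)$, let $\iota=H\log(2dT/\delta)$. We write $X\lesssim Y$ if $X\le\iota^CY$ for an absolute constant $C$.

### 4.1 Confidence Intervals for State-Action Value Functions

For a sufficiently large absolute constant $C_0$, choose
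$$\lambda^2=\sqrt d,\qquad B=\iota^{C_0}d^{\,1-1/(40H)}.\tag{1}$$
Constants hidden in $\lesssim$ do not depend on $C_0$. Put
$$K=d^{1/20},\qquad g=K^{1/(2H)},\qquad R=4\lceil K^5\rceil,$$
so that $B=\iota^{C_0}d/g$. Define the regression error $x_h^t$ as the ridge coefficient vector minus $\theta_h+\int V_{h+1}^td\mu_h$. Then
$$\widehat Q_h^t=r_h+P_hV_{h+1}^t+\langle x_h^t,\phi\rangle.$$

Split the episodes greedily into intervals, called *blocks*, within which every $\log\det\Lambda_h^t$ grows by at most $dR^{-3/2}$. There are $\lesssim R^{3/2}$ blocks. We prove two properties by backward induction on $h$.

- **(A$_h$)** For all $t$, $\|x_h^t\|_{\Lambda_h^t}\le B/2$.
- **(B$_h$)** For all $t_0\le\dots\le t_r$ in one block, with $r\le R$,
$$\Big(\sum_{j=1}^r\|x_h^{t_j}-x_h^{t_{j-1}}\|^2_{\Lambda_h^{t_{j-1}}}\Big)^{1/2}\le Bg^{H-h+1}.$$

Each of the next two lemmas holds outside an event of probability $\delta/(4H)$.

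**Lemma 1 (Slow variation).** If (A$_i$) and (B$_i$) hold for all $i>h$, then (B$_h$) holds.

**Lemma 2 (Compression of the Gram matrices).** Suppose (A$_i$) and (B$_i$) hold for all $i\ge h$. Then there is a message of $\lesssim d^2/\sqrt K$ bits, naming $\lesssim d^{3/2}$ episodes, with the following property. From the message and the step-$h$ states of the named episodes, a fixed decoder computes matrices satisfying
$$(1-a)\Lambda_h^t\preceq\tilde\Lambda^t\preceq(1+a)\Lambda_h^t\quad\text{for all }t,\qquad a=\tfrac12K^{-1/4}.$$
The decoder knows the MDP and uses randomness independent of the run.

The message and decoder are used only in the analysis. A union bound over messages replaces the union bound over all Gram matrices.

**Theorem 1 (Confidence Interval).** Under Assumption 1 and tuning (1), with probability at least $1-\delta$, for all $h,t,z$,
$$|\widehat Q_h^t(z)-r_h(z)-P_hV_{h+1}^t(z)|\le\tfrac12\beta b_h^t(z).$$

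### 4.2 Regret of Standard Optimistic LSVI

**Theorem 2 (Upper bound).** Under Assumption 1 and tuning (1), with probability at least $1-2\delta$,
$$\mathcal R(T)\lesssim d^{\,3/2-1/(40H)}\sqrt T.$$

**Theorem 3 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $H\ge120$, $d\ge C$, and $T\ge(Hd)^C$. For every $\beta,\lambda>0$, some MDP satisfying Assumption 1 and some rule for the initial states give
$$\mathbb E\,\mathcal R(T)\ge\frac{c}{\log d}\,H^2d^{\,3/2-50/H}\sqrt T.$$

Together, these theorems give the exponent $3/2-\Theta(1/H)$. When also $H\ge\log d$, Theorem 3 matches the bound of Jin et al. (2020) in $d$, $H$, and $T$, up to logarithms.

### 4.3 Regret of $\pi$-KRVI

Transition probabilities sum to one, so their RKHS norms sum to at least the norm of the constant function $\mathbf 1$. Any larger norm budget permits a counterexample.

**Theorem 4 (Linear regret of $\pi$-KRVI).** Let $k$ be a Matérn kernel on $[0,1]^d$, with $d\ge2$, $\nu>1$, and $k(z,z)=1$. Fix $u>\|\mathbf 1\|_{\mathcal H_k}$. There is $c>0$ such that the following holds for all large $T$, all $1\le\beta\le T^c$, and all $0<\lambda\le T^c$. Some MDP with $H=2$, two actions, and finitely many states satisfies
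$$\|r_h\|_{\mathcal H_k}\le1,\qquad\sum_{s'}\|P_h(s'|\cdot)\|_{\mathcal H_k}\le u,$$
and some rule for the initial states makes the regret of $\pi$-KRVI at least $cT$ with probability at least $1/2$. This holds for any tie-breaking rule.

Thus the Matérn guarantee stated by Vakili and Olkhovskaya (2023) fails when initial states may depend on the past.

## 5 Conclusion

For finite-rank kernels, the covering term is partly an artifact and partly a real cost. Tuning removes a power $\Theta(1/H)$ of the dimension and no more. We have not optimized the constants in this exponent. Both lower bounds use adaptive initial states, and Theorem 3 uses exponentially many actions. The exact exponent at each horizon, and its analogue for infinite-rank kernels, remain open.

## A Concentration and Sampling Tools

Appendices A–D use tuning (1). Write $\varepsilon_h^\tau[f]=f(s_{h+1}^\tau)-P_hf(z_h^\tau)$. Then $x_h^t=M_h^tS_h^t$, where
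$$S_h^t=\sum_{\tau<t}\phi_h^\tau\varepsilon_h^\tau[V_{h+1}^t]-\lambda^2\Big(\theta_h+\int V_{h+1}^td\mu_h\Big).\tag{2}$$
When $0\le V_{h+1}^t\le H$, the two terms have $M_h^t$-norms at most $H\sqrt T$ and $2Hd^{3/4}$. If $B>6HdT$, Theorem 1 therefore follows by backward induction, so we assume $B\le6HdT$.

All real numbers encoded below are polynomially bounded in $dHT/\delta$. We round them to a sufficiently small fixed inverse power of this quantity. Each then costs $\lesssim1$ bits, and the rounding errors are negligible. Here we use that $\|\phi(z)\|\ge d^{-1/2}$, which follows from $P_h\mathbf 1=1$, so bonuses are polynomially bounded below as well.

**Lemma 3.** Fix $h$, times $t_1,\dots,t_r$, and functions $f_{j,\tau}$ with $\sum_jf_{j,\tau}(s)^2\le v^2$ for all $s,\tau$. With probability at least $1-\delta'$,
$$\sum_{j=1}^r\Big\|\sum_{\tau<t_j}\phi_h^\tau\varepsilon_h^\tau[f_{j,\tau}]\Big\|^2_{M_h^{t_j}}\le v^2\big(rd\log(1+T)+2\log(1/\delta')\big).$$

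*Proof.* Fix $w_1,\dots,w_r\in\mathbb R^d$. By Cauchy–Schwarz and Hoeffding's lemma, $\sum_{j:t_j>\tau}\langle w_j,\phi_h^\tau\rangle\varepsilon_h^\tau[f_{j,\tau}]$ is conditionally sub-Gaussian with variance proxy $v^2\sum_{j:t_j>\tau}\langle w_j,\phi_h^\tau\rangle^2$. Integrate the associated exponential supermartingale over independent $w_j\sim N(0,(v\lambda)^{-2}I)$ and apply Markov's inequality, as in Abbasi-Yadkori et al. (2011). ∎

Consider the functions $s\mapsto\max_a(\langle\theta,\phi(s,a)\rangle+B\|\phi(s,a)\|_{\Lambda^{-1}})$, clipped to $[0,H-h]$, with $\theta,\Lambda,\Lambda^{-1}$ polynomially bounded. Include the zero function. This class has $O(d^2)$ parameters. Lemma 3 and a union bound show that, with high probability, for all $V,V'$ in the class and all $t$,
$$\Big\|\sum_{\tau<t}\phi_h^\tau\varepsilon_h^\tau[V-V']\Big\|_{M_h^t}\lesssim d\|V-V'\|_\infty+1.\tag{3}$$

**Lemma 4.** There is a probability measure $\nu_h$ with respect to which every $P_h(\cdot|z)$ has a density $p_h(\cdot|z)\le d$. Moreover, let $y_1,\dots,y_n$ be independent draws from $\nu_h$, let $f:\mathcal S\to[0,1]$, and let $0<\eta\le1$. With probability at least $1-4d^2\eta^{-1}e^{-n\eta^2/(4d)}$,
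$$\sup_z\Big|\frac1n\sum_ip_h(y_i|z)f(y_i)-P_hf(z)\Big|\le2\eta.$$

*Proof.* We use the theorem of Lewis (1978). After a change of density to a probability measure $\nu_h$, any $d'$-dimensional subspace of $L^1$ has an $L^2(\nu_h)$-orthonormal basis $m_1,\dots,m_{d'}$ with $\sum_jm_j^2\equiv d'$.

Apply it to the span of the transition laws, and put $\kappa(y,y')=\sum_jm_j(y)m_j(y')$. Then $|\kappa|\le d$, $\int\kappa(y,\cdot)^2d\nu_h\le d$, and
$$p_h(y|z)=\int\kappa(y,y')p_h(y'|z)\,d\nu_h(y')\le d.$$
Let $W(y')$ be $n^{-1}\sum_i\kappa(y_i,y')f(y_i)$ minus its mean. The error at $z$ equals $\int Wp_h(\cdot|z)d\nu_h$. Its absolute value is at most $\eta+2d^2\nu_h(|W|>\eta)$, uniformly in $z$. Bernstein's inequality gives $\mathbb E\,\nu_h(|W|>\eta)\le2e^{-n\eta^2/(4d)}$. Markov's inequality completes the proof. ∎

**Consequences of (A).** Define the *surplus* $e_h^t(z)=\langle x_h^t,\phi(z)\rangle+B\|\phi(z)\|_{M_h^t}$, so that $U_h^t=r_h+P_hV_{h+1}^t+e_h^t$. Under (A$_h$), for $u\le t$,
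$$\tfrac12B\|\phi\|_{M_h^t}\le e_h^t\le2B\|\phi\|_{M_h^t},\qquad e_h^t\le\Big(1+\frac2B\|x_h^t-x_h^u\|_{\Lambda_h^u}\Big)e_h^u.\tag{4}$$
If (A$_i$) holds for all $i\ge h$, then $V_h^t\ge V_h^\star\ge0$, and the index is at least half the bonus. Consequently, for $a\le1/2$,
$$\text{changing }\Lambda_h^t\text{ in the bonus by a spectral factor }1\pm a\text{ changes }V_h^t\text{ by at most }2Ha.\tag{5}$$

Finally, let $\ell_h^t=\|\phi_h^t\|^2_{M_h^t}\le\lambda^{-2}$. The elliptical potential lemma gives $\sum_t\ell_h^t\le2d\log(1+T)$. Let $Y_h^t$ be the conditional expectation of $\sum_{i>h}\ell_i^t$ given the history through $z_h^t$. The multiplicative Chernoff bound for adapted sequences gives, with high probability,
$$\sum_t(\ell_h^t+Y_h^t)\lesssim d.\tag{6}$$

## B Proof of Lemma 1 (Slow Variation)

Call the $\ell_2$ norm of the increments of a sequence its *variation*. Fix times as in (B$_h$), and abbreviate $V_j=V_{h+1}^{t_j}$, $S_j=S_h^{t_j}$, and $M_j=M_h^{t_j}$.

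**Variation of the values.** For $u\le t$, put $\Delta=\max_{i>h}\|x_i^t-x_i^u\|_{\Lambda_i^u}/B$. By (4) and backward induction, $V_{h+1}^t\le(1+2\Delta)V_{h+1}^u$. Hence (B$_i$), for $i>h$, shows that the positive increments of $V_j(s)$ have $\ell_2$ norm $\lesssim g^{H-h}$. The same bound holds along every subsequence.

For two consecutive increments $D_1,D_2$, their negative parts satisfy
$$\sqrt{(D_1^-)^2+(D_2^-)^2}\le(D_1+D_2)^-+D_1^++D_2^+.$$
Merge increments in pairs. After $\lceil\log_2R\rceil$ rounds, one increment remains, of size at most $H$. Minkowski's inequality now bounds the negative increments too. Thus $V_j(s)$ has variation $\lesssim g^{H-h}$, uniformly in $s$.

**Variation of the noise.** Put $a=R^{-1/2}/2$. By the definition of a block, at most $4d/R$ generalized eigenvalues of $\Lambda_{h+1}^{t_j}$ relative to $\Lambda_{h+1}^{t_0}$ exceed $1+a$. Up to a factor $1\pm a$, the former matrix is therefore the latter plus a matrix of rank at most $4d/R$.

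By (5), there are approximations $\tilde V_j$ with $\|\tilde V_j-V_j\|_\infty\lesssim R^{-1/2}$. The whole tuple, including its times and coefficient vectors, has $O(d^2+R\cdot d^2/R+Rd)=O(d^2)$ parameters. Its variation is still $\lesssim g^{H-h}$.

Apply Lemma 3 to every rounded tuple, each with its own value of $v$, taking
$$f_{j,\tau}=\tilde V_j\mathbf 1\{\tau<t_j\}-\tilde V_{j-1}\mathbf 1\{\tau<t_{j-1}\}.$$
For our tuple, $v\lesssim g^{H-h}$. By (3), the remainders $V_j-\tilde V_j$ contribute $\lesssim d$ in total $\ell_2$ norm. By Minkowski's inequality, the ridge term in (2) contributes $\lesssim\lambda\sqrt d\,g^{H-h}$. Therefore
$$\|S_0\|_{M_0}+\Big(\sum_j\|S_j-S_{j-1}\|_{M_j}^2\Big)^{1/2}\lesssim dg^{H-h}.\tag{7}$$
This also holds along subsequences. For $h=H$ it is immediate.

**Variation of the error.** We have
$$x_h^{t_j}-x_h^{t_{j-1}}=M_j(S_j-S_{j-1})-(M_{j-1}-M_j)S_{j-1}.$$
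Since $0\preceq M_j\preceq M_{j-1}$, its $M_{j-1}^{-1}$-norm is at most
$$\|S_j-S_{j-1}\|_{M_j}+\|S_{j-1}\|_{M_{j-1}-M_j}.$$
Write $S_{j-1}-S_0$ as a sum of dyadic increments, at most one of each length. For every $y$, we have $\sum_{j>i}\|y\|^2_{M_{j-1}-M_j}\le\|y\|_{M_i}^2$. Hence
$$\Big(\sum_j\|S_{j-1}\|^2_{M_{j-1}-M_j}\Big)^{1/2}\le\|S_0\|_{M_0}+\sum_l\Big(\sum_i\|S_{i2^l}-S_{(i-1)2^l}\|^2_{M_{i2^l}}\Big)^{1/2}.$$
By (7), the left side of (B$_h$) is $\lesssim dg^{H-h}$. This is at most $Bg^{H-h+1}$ when $C_0$ is large. ∎

## C Proof of Lemma 2 (Compression)

We first encode the predictors. We then use them to drive a replica of the policy's Gram matrix.

**Step 1: Epochs.** Subdivide each block into epochs. Start a new epoch at $t$ whenever some $u$ in the current epoch and some $i\ge h$ satisfy
$$\|x_i^t-x_i^u\|_{\Lambda_i^u}>B/K^2.$$
The triggering intervals $[u,t]$ have disjoint interiors. By (B$_i$) and the choice of $R$, each step $i$ triggers at most $g^{2H}K^4=K^5$ times per block. Hence there are $\lesssim K^{12.5}$ epochs.

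**Step 2: Encoding the predictors.** Let $\epsilon$ range over the $\lesssim1$ powers of two within a factor two of the possible bonuses. Define $V_{H+1}^{t,\epsilon}=0$ and, for $i>h$,
$$V_i^{t,\epsilon}(s)=\min\Big\{H-i+1,\ \max_a\big[r_i+P_iV_{i+1}^{t,\epsilon}+\min(e_i^t,K\epsilon)\big](s,a)\Big\}.$$
Then $V_i^\star\le V_i^{t,\epsilon}\le V_i^t$, and
$$f^{t,\epsilon}=\frac{V_{h+1}^{t,\epsilon}-V_{h+1}^\star}{HK\epsilon}$$
takes values in $[0,1]$. For $u\le t$ in one epoch, (4) gives $f^{t,\epsilon}\le f^{u,\epsilon}+2K^{-2}$. Thus $f^{t,\epsilon}$ is within $2K^{-2}$ of its running minimum over the epoch. At a fixed state, $O(K^2)$ crossing times specify this running minimum to accuracy $K^{-2}$.

Draw $n\lesssim dK^4$ states from $\nu_h$, independently of the run, and give them to the decoder. Apply Lemma 4 with $\eta=K^{-2}$ to $\mathbf 1$ and to all $f^{t,\epsilon}$. Send the crossing times at these states. Also send $x_h^t$ at the last episode of each epoch. The cost is
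$$\lesssim K^{12.5}\cdot K^2\cdot dK^4\le d^2/\sqrt K$$
bits. Since $r_h+P_hV_{h+1}^{t,\epsilon}=Q_h^\star+HK\epsilon P_hf^{t,\epsilon}$, the decoder obtains functions $q^{t,\epsilon}$ such that, for all $z$,
$$\big|\widehat Q_h^t(z)-q^{t,\epsilon}(z)-P_h(V_{h+1}^t-V_{h+1}^{t,\epsilon})(z)\big|\lesssim\frac{\epsilon+B\|\phi(z)\|_{M_h^t}}K.\tag{8}$$
To bound the loss from capping the surplus, unroll both recursions along $\pi^t$ and use $(e-K\epsilon)_+\le e^2/(K\epsilon)$. This gives
$$0\le P_h(V_{h+1}^t-V_{h+1}^{t,\epsilon})(z_h^t)\le\frac{4B^2Y_h^t}{K\epsilon}.\tag{9}$$

**Step 3: The replica.** Fix the run and drop the subscript $h$. Start with $\tilde\Lambda^1=\lambda^2I$, and write $\tilde M^t=(\tilde\Lambda^t)^{-1}$. In episode $t$, let $\epsilon$ be the power of two in $[B\sqrt{\ell^t},2B\sqrt{\ell^t})$. Let $\tilde z^t$ be the first state-action pair at $s^t$ for which the two rounded numbers
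$$q^{t,\epsilon}(z),\qquad\|\phi(z)\|^2_{\tilde M^t}$$
agree with those of $z^t$. Write $\tilde\phi^t=\phi(\tilde z^t)$.

Let $p_t\le1$ be the least power of two that is at least $\lambda^2\ell^t$. Toss an independent coin with success probability $p_t$. On success, name episode $t$ and send $\epsilon$, $p_t$, and the two numbers. The decoder can then find $\tilde z^t$, and it adds $\tilde\phi^t\tilde\phi^{t\top}/p_t$ to its matrix.

Next, while the replica has a generalized eigenvalue outside $[1-a,1+a]$ relative to $\Lambda^{t+1}$, send a rank-one correction that resets this eigenvalue to one. Each correction costs $\lesssim d$ bits. The resulting matrix is $\tilde\Lambda^{t+1}$.

**Step 4: Stability.** Consider the potential
$$D=\operatorname{tr}(M\tilde\Lambda+\tilde M\Lambda)-2d=\sum_j(\varrho_j+\varrho_j^{-1}-2)\ge0,$$
where the $\varrho_j$ are the generalized eigenvalues. It starts at zero, and each correction lowers it by at least $a^2/3$.

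Suppose the true matrix and the replica receive the rank-one updates $X$ and $\tilde X$. We have $2M-\tilde M\preceq M\tilde\Lambda M\preceq2M$. The Sherman–Morrison formula therefore gives
$$\operatorname{tr}\big((\Lambda+X)^{-1}(\tilde\Lambda+\tilde X)\big)\le\operatorname{tr}(M\tilde\Lambda)+\operatorname{tr}(M\tilde X)-\operatorname{tr}((2M-\tilde M)X)+2(\operatorname{tr}MX)^2.$$
Adding the symmetric inequality, the increase in $D$ is at most
$$2\operatorname{tr}\big((M-\tilde M)(\tilde X-X)\big)+2(\operatorname{tr}MX)^2+2(\operatorname{tr}\tilde M\tilde X)^2.$$
Take the expectation over the coin. The first-order terms involving $\tilde M$ cancel by the choice of $\tilde z^t$. With $\ell'=\|\tilde\phi^t\|^2_{M^t}\le4\ell^t$, the expected increase is at most
$$2(\ell'-\ell^t)+O(\ell^t/\lambda^2).\tag{10}$$

The policy preferred $z^t$ to $\tilde z^t$, so
$$B(\sqrt{\ell'}-\sqrt{\ell^t})\le\widehat Q^t(z^t)-\widehat Q^t(\tilde z^t).$$
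The two pairs have the same value of $q^{t,\epsilon}$, and the capping loss at $\tilde z^t$ is nonnegative. By (8) and (9), the right side is $\lesssim B(\ell^t+Y^t)/(K\sqrt{\ell^t})$. Thus (10) is $\lesssim(\ell^t+Y^t)/K$.

**Step 5: Counting.** By (6), the updates raise $D$ by $\lesssim d/K$ in expectation. The expected number of corrections is therefore $\lesssim d/(Ka^2)\lesssim d/\sqrt K$. The expected number of named episodes is $\sum_tp_t\lesssim d^{3/2}$. By Markov's inequality, some outcome of the coins meets both bounds up to a factor three. Use the message from that outcome. ∎

## D Proofs of Theorems 1 and 2

Property (A$_H$) follows from (2). In view of Lemma 1, it remains to derive (A$_{h-1}$) from (A$_i$) and (B$_i$) for $i\ge h$.

Realize each transition into step $h$ by rejection sampling from $\nu_{h-1}$, with an independent sequence of proposals for each episode. The acceptance probability is $1/d$. With high probability, all accepted proposals have index $\lesssim d$.

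Append to the message of Lemma 2 the accepted indices of the named episodes, a time $t$, and the ridge coefficient vector at step $h$ and time $t$. By (5), the extended message decodes to a function $\tilde V$ with
$$\|\tilde V-V_h^t\|_\infty\lesssim K^{-1/4}.$$
Its length is still $\lesssim d^2/\sqrt K$.

Now fix any message of this length, and let $\mathcal T$ be the episodes it names. Invalid messages decode to zero. Condition on the decoder's randomness and on the proposal sequences of the episodes in $\mathcal T$. The decoded function is then fixed. For $\tau\notin\mathcal T$, the conditional law of $s_h^\tau$ given the past is still $P_{h-1}(\cdot|z_{h-1}^\tau)$.

We may therefore apply Lemma 3 to $\tilde V\mathbf 1\{\tau\notin\mathcal T\}$ and take a union bound over messages. These episodes contribute $\lesssim dK^{-1/4}$ to $\|S_{h-1}^t\|_{M_{h-1}^t}$. The named episodes contribute at most $H\sqrt{|\mathcal T|}\lesssim d^{3/4}$, deterministically. The remainder $V_h^t-\tilde V$ contributes $\lesssim dK^{-1/4}$ by (3), and the ridge term contributes $\lesssim d^{3/4}$.

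Since $g\le K^{1/4}$, the total is at most $B/2$ for large $C_0$. This proves (A$_{h-1}$). A union bound over steps proves Theorem 1.

On the same event, optimism and the Bellman recursion give
$$\mathcal R(T)\le\sum_t\mathbb E\Big[\sum_he_h^t(z_h^t)\,\Big|\,\text{history through }z_1^t\Big]\le2B\sqrt{HT\sum_t(\ell_1^t+Y_1^t)}.$$
Equation (6) proves Theorem 2. ∎

## E Proof of Theorem 3 (Lower Bound)

### E.1 Extreme Tunings

**Lemma 5.** If $\beta\le H\sqrt d/10$, some instance has regret $HT/2$. If $\beta\ge4H$, some instance has regret $\Omega(H\min\{T,B\sqrt{dT}\})$.

*Proof.* For the first claim, offer a choice between two absorbing chains. One has feature $e_1$ and reward $1/2$ per step. The other has feature $2e_2/\sqrt d$ and reward one. The index of the first has the form
$$p(\tfrac12+V_{h+1})+\beta\sqrt{1-p}\ge\min\{\beta,\tfrac12+V_{h+1}\},\qquad p\in[0,1].$$
At step one, it is at least $\min\{\beta,H/2\}>2\beta/\sqrt d$. So the second chain is never tried.

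For the second claim, take $\lfloor d/2\rfloor$ absorbing states with two actions and one-hot features. Present each state $T'=\Theta(T/d)$ times. Action $a\in\{0,1\}$ pays $a\Delta$, where
$$\Delta=\min\{1,\,B/(9\sqrt{T'+\lambda^2})\}.$$
At a given state and step, let $n_a$ be the action counts and $y_a=\lambda/\sqrt{n_a+\lambda^2}$. The indices are $U_a=(1-y_a^2)(a\Delta+V)+\beta y_a$, with $V\in[0,H]$. If $n_1\ge\max\{1,2n_0\}$, then $y_0-y_1\ge y_0(1-y_1^2)/4$, and hence
$$U_0-U_1\ge(1-y_1^2)(\beta y_0/8-\Delta)>0.$$
Thus action zero is played at least $(T'-1)/3$ times at every state and step. ∎

Choose a small absolute constant $c_0$, and set
$$J=\min\{\lfloor H/2\rfloor,\lfloor c_0\log d\rfloor\},\qquad G=d^{12/(J-1)},\qquad\gamma_h=G^{1-h},$$
$$m=\Big\lfloor\frac d{10^5J}\Big\rfloor,\qquad n=1000m,\qquad N=\Big\lfloor\frac m{4000}\Big\rfloor,\qquad L=\frac{m^2}{G^4}.$$
The choice of $c_0$ makes $G$ exceed any required absolute constant. For large $d$, we have $J\ge60$ and $G^4\le m$. Also $\gamma_J=d^{-12}$ and $\sqrt L=\Omega(d^{1-50/H}/\log d)$.

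By Lemma 5, it suffices to prove regret $\Omega(T)$ when
$$\beta>H\sqrt d/10,\qquad B\le H\sqrt L/4.$$
We use features of norm at most two on at most $d/4$ coordinates. Halving the features and doubling the MDP parameters then gives Assumption 1. This rescaling amounts to replacing $\lambda$ by $2\lambda$ while keeping $B$ fixed. After that replacement, $\lambda^2\le25L/d\le N$.

### E.2 The Instance

**A code.** A *word* is a pair $w=(i,x)\in[m]\times\{0,1\}^m$. Give each word an independent uniform codeword $c(w)\in\{\pm1\}^n$, and put $v_w=c(w)/\sqrt n$. By Hoeffding's inequality, with probability $1-o(1)$, distinct words satisfy $|\langle v_w,v_{w'}\rangle|\le0.1$. In particular, their codewords differ in at least $0.45n$ places.

For any $m$ distinct words $w_i$ chosen independently of the code, with probability $1-e^{-\Omega(m)}$,
$$\max_i\sum_{l\ne i}\langle v_{w_i},v_{w_l}\rangle^2\le0.01,\qquad\Big\|\sum_iv_{w_i}v_{w_i}^\top\Big\|=O(1).\tag{11}$$
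The first bound is Bernstein's inequality. The second is the $O(\sqrt m+\sqrt n)$ norm bound for a random sign matrix (Vershynin, 2018, Theorem 4.4.5).

Inside $[m]^2$, fix $4n$ disjoint *groups* of $N$ entries. Assign two groups to each pair $(j,b)\in[n]\times\{\pm1\}$. These groups *match* $w$ if $c_j(w)=b$.

**Coordinates.** A *routing* coordinate carries a next-state distribution. An *idle* coordinate carries the zero measure. Every feature is one routing basis vector plus an idle vector, so all transitions are valid. The coordinate $e_0$ leads to an absorbing sink, whose own feature is $e_0$. The coordinate $e_1$ also leads to the sink. It has reward one, and all other coordinates have reward zero.

Each group $p$ has an idle basis vector $f_p$. For the two groups assigned to $(j,b)$, call these $f_{j,b}$ and $f'_{j,b}$. A separate idle *memory* space has basis vectors $u_1,\dots,u_m$ and an orthogonal copy of $\mathbb R^n$ containing the $v_w$. For $w=(i,x)$, put
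$$\psi_w=u_i+v_w,\qquad v'_w=\frac1{\sqrt{2n}}\sum_j\big(f'_{j,-c_j(w)}-f'_{j,c_j(w)}\big).$$
The vectors $v'_w$ have the same inner products as the $v_w$. Set
$$(\eta_h,\rho_h)=(\lambda/\sqrt{2N},\sqrt2\lambda)\ \text{ for }h<J,\qquad(\eta_J,\rho_J)=(\lambda d^{-9},\lambda).$$

**States.** States record their step, and action sets are padded with duplicates.

- *Probe states*, at steps $h\le J$. Each group $p$ has two, each with one action. They share a private routing coordinate and have idle parts $\pm\eta_hf_p$. For $h<J$, they lead to a uniformly chosen read state of group $p$. For $h=J$, they lead with equal probability to the sink or to a state called *heads*. Heads leads to the sink through a private routing coordinate.

- *Read states*, at steps $2\le h\le J$. There is one for each entry $(i,l)$ of each group. If the group is assigned to $(j,b)$, the state has three kinds of actions:
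  - a *decoy*, leading to the sink through a routing coordinate private to the group;
  - a *memory action* $e_0+\lambda(u_i-v_w)/\sqrt{2L}$ for each $w=(i,x)$ with $x_l=1$;
  - a *signal action* $e_0-(1+\gamma_h/1000)\rho_h(nL)^{-1/2}\sum_{j'}f_{j',c_{j'}(w)}$ for each $w$ with $c_j(w)=b$.

  Each decoy is also the only action of a *training state*.

- *Write states*, at steps $2\le h\le J$. There are two, one for each sign. Their actions are all words $w$, with features $e_0+\tau_h(\rho_hv'_w\pm\lambda\psi_w)$, where $\tau_h^2=\gamma_h/(2d)$.

- A *trap*, at step one. For a fixed word $w^\circ$, its two actions have features $e_0$ and $e_1-n^{-1/2}\sum_jf_{j,-c_j(w^\circ)}$.

The environment reaches any probe, training, or write state through a chain of single-action states with private routing coordinates. These chains affect none of the indices considered below. Coordinates can be reused across steps, so at most $13n(J+2)\le d/4$ are needed.

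### E.3 Amplification

The environment begins with $T_0$ episodes at the sink. At any step, $e_0$ will be played together with other coordinates at most $d^2$ times. Its normalized cross terms in the Gram matrix are therefore $O(d^2/\sqrt{T_0})$, and the sink value is $O(HB/\sqrt{T_0})$. Deleting $e_0$ and setting the sink value to zero thus changes each index examined below by at most $B(Hd)^{O(1)}/\sqrt{T_0}$. We take $T_0$ to be a large fixed power of $Hd$ and omit these errors. The exact cancellations below are unaffected by them.

Next, for $h=1,\dots,J-1$ in order, the environment visits each probe state $N$ times. The idle coordinates at step $h+1$ have no data at this time. With $\omega=B/\sqrt L$, each decoy has index at least $B/\sqrt{3N}>2\omega$, while the other actions have index at most $2\omega$. Hence only decoys are played at read states. Afterwards,the environment visits each training state $\lceil16L\rceil$ times, which brings all decoy indices below $\omega/3$.

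Call a read state *marked* if it was reached from a plus probe. By concentration, with probability $1-o(1)$, at least $N/4$ minus probes reach unmarked states in every group at every step. At each step $h\in\{2,\dots,J\}$, let $w_i=(i,x_i)$, where $x_i$ lists the marks in row $i$. These words are independent of the code. We may therefore assume (11) at all steps.

For a group $p$ at step $h$, define
$$\sigma_p=\frac{\eta_h}{\rho_h}\sum\pm V_{h+1}(s').$$
The sum runs over visits to its probe states, with the sign of the probe and the observed next state. Balanced signs cancel the cross terms between $f_p$ and the routing coordinates. For $h<J$, the ridge and the probes give $f_p$ the Gram entry $\rho_h^2$. In particular, the fitted coefficient of $f_p=f_{j,b}$ is $\sigma_p/\rho_h$.

We say that step $h$ *displays* $w$ if, for some $A\ge\sqrt G\gamma_hB$,
$$\sigma_p=0\ \text{ for groups matching }w,\qquad A\le\sqrt n\,\sigma_p\le C_1A\ \text{ for all other groups}.$$
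Here $C_1$ is an absolute constant, fixed in Claim 3 and independent of $G$.

**Claim 1.** *With probability $1-o(1)$, the environment can display any $Jm$ words in succession at step $J$, using at most $d^5$ pairs of probes.*

Visit a group's probes in plus-minus pairs. Its signed sum is $\Delta X_p$, where $\Delta$ is the current value of heads minus that of the sink, and $X_p$ is a lazy simple random walk. Stop the walk at zero for matching groups and at one for the others.

There are at most $d^2$ hitting times, each with tail $O(t^{-1/2})$. Their sum is at most $d^5$ with probability $1-o(1)$. On this event, $\Delta\ge B/(4d^{5/2})$, so
$$A=\sqrt n\,d^{-9}\Delta\ge\sqrt G\gamma_JB.$$
The ridge and the probes give Gram entries $\rho_J^2(1+O(d^{-13}))$. This relative error is $o(\gamma_J)$ and is harmless below.

**Claim 2.** *Suppose step $h$ displays $w_1,\dots,w_m$ in turn. During each display, visit its two write states alternately, $d$ times each. Then the policy always plays the displayed word.*

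Argue by induction over visits. Normalize the memory coordinates by $\lambda$ and the $f'$ coordinates by $\rho_h$. By (11), their joint Gram matrix is $I+E$ with $\|E\|=O(\gamma_h)$. Their response vector consists of the corresponding $\sigma_p$ and zeros. Call it $\sigma$, so that $\|\sigma\|\le C_1A$.

For the displayed word $w$ and any $w'\ne w$, the distance of the code gives
$$\langle v'_w-v'_{w'},\sigma\rangle\ge0.45\sqrt2\,A.$$
The predictor therefore favors $w$ by at least $\tau_hA(0.6-O(\gamma_h))\ge\tau_hA/2$. All normalized idle features have length $\sqrt3\tau_h$, so their bonuses differ by $O(\tau_h\gamma_hB)$. Since $A\ge\sqrt G\gamma_hB$, the word $w$ wins.

After these visits, we call step $h$ *written*. The signs cancel all memory cross terms and responses. Thus the memory coefficients are zero, and the memory Gram matrix is
$$\lambda^2\Big(I+\gamma_h\sum_i\psi_{w_i}\psi_{w_i}^\top\Big).\tag{12}$$

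**Claim 3.** *If a written step $h$ displays $w$, then step $h-1$ displays $w$.*

Write $\gamma=\gamma_h\le1/G$. By (11) and (12), all memory indices lie in $[\omega(1-O(\gamma)),\omega]$.

At a marked state in row $i$, the memory action for $w_i$ is available. The vector $u_i-v_{w_i}$ is orthogonal to $\psi_{w_i}$. Using $(I+E)^{-1}\succeq I-E$ and (11), its index is at least $\omega(1-0.003\gamma)$.

At an unmarked state, every available word $w'$ differs from $w_i$. Hence $\langle u_i-v_{w'},\psi_{w_i}\rangle\ge0.9$. Keeping only the $i$th summand in (12), its index is at most
$$\omega\sqrt{1-\frac{0.405\gamma}{1+2\gamma}}\le\omega(1-0.2\gamma).$$

The signal action for $w$ has index $\omega(1+\gamma/1000+o(\gamma))$. Every other signal action has predictor at most $-0.4A/\sqrt L$, and hence index at most $\omega(1-\gamma)$. None of these indices is truncated, because $\omega\le H/4$ and $h\le H/2$.

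In a group matching $w$, the signal action for $w$ wins at every state. All values in the group are exactly equal, so the signed sum at step $h-1$ is zero.

In any other group, that action is unavailable. All plus probes reached marked states, and at least $N/4$ minus probes reached unmarked states. The signed sum therefore lies between $N\omega\gamma/25$ and $C_1N\omega\gamma/25$, for an absolute constant $C_1$. Since $\eta_{h-1}/\rho_{h-1}=1/(2\sqrt N)$, step $h-1$ displays $w$ with
$$A=\frac{\sqrt{nN}\,\omega\gamma}{50}\ge\frac{G\gamma_{h-1}B}{200}\ge\sqrt G\gamma_{h-1}B.$$

**Completion.** By Claims 1–3, the environment can write steps $J,J-1,\dots,2$ in that order. It then displays $w^\circ$ at every step and presents the trap forever. Since $\gamma_1=1$, the rewarding action has index at most
$$-\frac{\sqrt G\,B}{\sqrt2\lambda}+\frac{2B}\lambda<-\frac B\lambda.$$
The policy chooses $e_0$. This only adds sink observations, so the displays persist and the policy loses one in every later episode.

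The preparation takes $(Hd)^{O(1)}\le T/2$ episodes and succeeds with probability $1-o(1)$. Averaging over the code gives a fixed MDP with expected regret at least $T/4$. Together with Lemma 5, this proves Theorem 3. ∎

## F Proof of Theorem 4 (Regret of $\pi$-KRVI)

**The instance.** Put all states on the first coordinate axis, and let the last coordinate be the action $a\in\{0,1\}$. The first split separates the two actions. Choose a dyadic $\rho\asymp T^{-c'}$, with $c'$ small and $c$ much smaller, so that
$$\beta\rho\to0,\qquad\lambda^2\rho^{2\nu-2}\to0.$$
Let $n=\lfloor\rho^{-2\nu}/4\rfloor$, and let $M$ be a power of two in $[n^3,2n^3)$.

The step-two states are $y_j=(j+\frac13)/M$ and $y_j'=(j+\frac23)/M$, for $0\le j<M$. All their rewards are zero. The step-one states are $x_i=i\rho/5$, for $i=1,2,3$, and one *control state* for each step-two state. The control states are equally spaced in $(3/4,1)$.

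Fix a small constant $\kappa>0$ and set $r_1(s,a)=\kappa a/2$. Every transition leads to $y_0$, with two exceptions for action one at step one.

- At $x_i$, with probability $\kappa$, the next state is uniform on $y_1,\dots,y_{M-1}$.
- At a control state, with probability $M^{-\nu-2}$, the next state is the associated step-two state.

The indicator of the three pairs $(x_i,1)$ has a smooth extension of RKHS norm $O(1)$. The indicator of one control pair extends to a bump of norm $O(M^\nu)$, since the RKHS is the Sobolev space of order $\nu+d/2$. The transition norms therefore sum to at most $\|\mathbf 1\|_{\mathcal H_k}+O(\kappa)+o(1)\le u$. The reward norm is $O(\kappa)\le1$.

Each play of action zero at step one costs $\kappa/2$. Whenever the environment needs action one or a particular transition, it repeats the relevant initial state until this occurs. It suffices to bound the total number of plays of action one at step one.

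**Isolating the states.** First, the environment sends the policy to each $y_j'$ a total of $2n'+3$ times, where $n'=\lceil M^{2\nu}+\beta^2\lambda^2\rceil$.

Suppose one action at $y_j'$ still has a cell of side at least $1/M$ afterwards. That cell always held at most $M^{2\nu}$ observations. The action's bonus was therefore always at least $\beta\lambda/\sqrt{\lambda^2+M^{2\nu}}$. After $n'+1$ plays, the other action has a bonus below both this value and one, so it is not played again. This allows at most $2n'+1$ visits, a contradiction.

Hence, for both actions, $y_j$ shares its cell with no other step-two state. An action played $l$ times at $y_j$ now has index $\beta\lambda/\sqrt{\lambda^2+l}$.

**Biasing the targets.** Next, the environment obtains $n$ plays of action one at each of $x_1$ and $x_2$. With probability $1-o(1)$, the resulting next states other than $y_0$ are distinct, and at least $0.9\kappa n$ of them come from $x_1$.

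It then sends the policy $\lceil2(\beta\lambda/\rho)^2\rceil+4$ times to $y_0$ and to each state reached from $x_2$. While such a state has value above $\rho$, the action played there has count below $(\beta\lambda/\rho)^2$. So all these values fall to at most $\rho$. Each state other than $y_0$ reached from $x_1$ has an untried action and keeps value one. The average continuation targets at $x_1$ and $x_2$ thus satisfy
$$\bar V_1\ge0.9\kappa,\qquad0\le\bar V_2\le\rho.$$

**The trap.** Since $2n+1\le\rho^{-2\nu}$, the cell of $(x_3,1)$ contains exactly these $2n$ observations. Let $w_1,w_2$ be the regression weights on the two averages, and put $\zeta=\rho/5$. Writing the kernel as a function of distance,
$$w_1+w_2=\frac{k(\zeta)+k(2\zeta)}{1+k(\zeta)+\lambda^2/n},\qquad w_2-w_1=\frac{k(\zeta)-k(2\zeta)}{1-k(\zeta)+\lambda^2/n}.$$
For $\nu>1$, we have $k(\zeta)=1-a_k\zeta^2+o(\zeta^2)$ with $a_k>0$. Also $\lambda^2/n=o(\rho^2)$. Hence $w_1\to-1$ and $w_2\to2$. The uncertainty at $(x_3,1)$ is at most $\lambda/\sqrt n+\sqrt{2-2k(\zeta)}=O(\rho)$. It follows that
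$$U_1(x_3,1)\le\kappa/2-0.9\kappa+o(1)=-0.4\kappa+o(1).$$

All targets for action zero equal $V_2(y_0)\in[0,\rho]$. Ridge regression on noiseless data does not increase the RKHS norm, so $U_1(x_3,0)\ge-\rho\|\mathbf 1\|_{\mathcal H_k}$. The environment now presents $x_3$ forever. The policy chooses action zero, and both inequalities persist.

The expected number of plays of action one at step one during the preparation is bounded by a fixed polynomial in $1/\rho$, $\beta$, and $\lambda$. For small $c'$ and $c$, it is at most $\sqrt T$. With probability $1-o(1)$, action zero is therefore played at step one in at least $T/2$ episodes, and $\mathcal R(T)\ge\kappa T/4$. ∎
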